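# NESTED OPTIMAL PARTITIONS FOR SUMS OF POWERS OF DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the cost of a partition of a finite set in $\mathbb R^d$ be the sum of $|x-y|^q$ over all pairs lying in a common part. Optimal partitions are known to be nested for $q=2$, and for $q=1$ on the line when the part sizes are free. We determine all exponents $q>0$ for which nestedness is guaranteed. On the line they are $q\ge1$ if only the number of parts is prescribed, and $1\le q\le2$ if the sizes are prescribed too. In every higher dimension $q=2$ is the only one. The result for free sizes is proved by an inversion which balances two parts against each other. The positive result for prescribed sizes holds for every increasing function of the distance on the line whose second derivative is nonnegative, nonincreasing, and convex.

**Key words.** clustering, nested partitions, maximum cut

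**AMS subject classifications.** 62H30, 05A18, 90C27

## 1. Introduction.

Let $X$ be a set of $n$ distinct points in $\mathbb R^d$. A partition $\pi=(\pi_1,\dots,\pi_p)$ of $X$ into a prescribed number $p$ of nonempty parts is a *$p$-partition*. It is a *shape-partition* if the sizes of the parts are prescribed as well. One part *penetrates* another if it has a point in the relative interior of the convex hull of the other, and $\pi$ is *nested* if no two parts penetrate each other. On the line this means that no four points alternate between two parts. For fixed $p$ there are only $O(n^{2p-2})$ nested $p$-partitions of $n$ numbers [8], so a cost function whose optima are nested can be minimized by enumeration.

We study the min-sum clustering costs

$$F_q(\pi)=\sum_{i=1}^p\ \sum_{\{x,y\}\subset\pi_i}|x-y|^q,\qquad q>0,\tag{1}$$

where $|\cdot|$ is the Euclidean norm. For $p=2$, minimizing $F_q$ is a maximum cut problem.

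Boros and Hammer [2] proved that optimal $p$-partitions are nested when $q=2$, and when $q=1$ and $d=1$. The parts need not be intervals in the latter case [5]. Boros and Hwang [3] extended the result for $q=2$ to shape-partitions, and cautioned that the result for $q=1$ might not extend. Golany, Hwang, and Rothblum [7] obtained separation by spheres for costs which depend only on the size and the first two moments of each part. For $q=1$ and $p=2$ on the line, Karpinski, Lingas, and Sledneu [9] gave an $O(n^3)$ algorithm, with or without prescribed sizes.

For $q\ge1$ on the line, the pair costs form a Monge matrix. A theorem of Pferschy, Rudolf, and Woeginger [12] therefore gives an optimal partition into intervals when all parts must have the same size. Çela, Deineko, and Woeginger [4] extended that theorem to unequal sizes, but only for monotone matrices, which excludes (1).

The two exponents in [2] and [3] are handled by unrelated arguments. One uses the additivity of lengths on a line, and the other uses the expansion of a square. This suggests a question which we have not found in the literature: *are $1$ and $2$ isolated accidents, or do they belong to a range of exponents with nested optima?* In this paper we answer it completely. The exponents for which optimal partitions are always nested are as follows.

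| | $d=1$ | $d\ge2$ |
|---|---|---|
| $p$-partitions | $q\ge1$ | $q=2$ |
| shape-partitions | $1\le q\le2$ | $q=2$ |

Thus the two known exponents are the endpoints of the range for shape-partitions on the line. The difference between free and prescribed sizes suspected in [3] does occur, not at $q=1$, but exactly for $q>2$.

## 2. The main results.

In this section we prove two sufficient conditions for nestedness on the line, first for free sizes and then for prescribed sizes. We allow a general pair cost $\rho(x-y)$, where $\rho$ is even, $\rho(0)=0$, and $\rho>0$ elsewhere. Any two parts of an optimal partition form an optimal partition of their union, of the same kind (cf. [3, Theorem 2.3]). Our conclusions concern pairs of parts, so we may assume that there are only two parts, $P$ and $N$.

It is convenient to give the points $x_1,\dots,x_n$ weights $\omega_j>0$ and to charge $\omega_i\omega_j\rho(x_i-x_j)$ for a pair in a common part. Unless stated otherwise, all weights are $1$. Put $s_j=\omega_j$ for $x_j\in P$ and $s_j=-\omega_j$ for $x_j\in N$, and let

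$$E(s)=-\sum_{i,j}s_is_j\,\rho(x_i-x_j),\qquad u(x)=\sum_j s_j\,\rho(x-x_j).$$

The cost equals a constant minus $E(s)/4$, so we are maximizing $E$. Moving $x_j$ to the other part changes $E$ by $4s_ju(x_j)$. An optimal $2$-partition maximizes $E$ over all choices of signs, since using a single part is never best. It therefore satisfies

$$u\le0\ \text{ on }P,\qquad u\ge0\ \text{ on }N.\tag{2}$$

For an optimal shape-partition, interchanging two points as in [3] gives

$$u(z)-u(y)\ge2\rho(y-z)>0\qquad\text{for all }y\in P,\ z\in N.\tag{3}$$

Both facts hold in every dimension. For the rest of this section $x_1<\dots<x_n$ are real numbers, and $H_k=s_1+\dots+s_k$, with $H_0=0$.

The first lemma is a weighted form of the two-part case of [12], together with the case of equality.

**LEMMA 2.1.** *Let $\rho$ be convex, let $T_k=\min\{\sum_{j\le k}\omega_j,\ \sum_{j>k}\omega_j\}$, and let $s^*_j=T_j-T_{j-1}$. Then $s^*$ maximizes $E$ over the real vectors $s$ with $|s_j|\le\omega_j$ and $\sum s_j=0$. Every maximizer has $|H_k|=T_k$ for all $k$. If $\rho$ is strictly convex, then $\pm s^*$ are the only maximizers.*

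*Proof.* The vector $s^*$ is feasible, and every feasible $s$ has $|H_k|\le T_k$. Summing by parts in both indices gives $E(s)=\sum_{k,l=1}^{n-1}K_{kl}H_kH_l$, where

$$K_{kl}=\rho(x_{l+1}-x_k)+\rho(x_l-x_{k+1})-\rho(x_l-x_k)-\rho(x_{l+1}-x_{k+1}).$$

The last two arguments lie strictly between the first two and have the same sum. Hence $K_{kl}\ge0$, with strict inequality if $\rho$ is strictly convex. Also $K_{kk}=2\rho(x_{k+1}-x_k)>0$. So $E(s)\le E(s^*)$ term by term, and equality forces $H_kH_l=T_kT_l$ whenever $K_{kl}>0$. □

An optimal $2$-partition need not have $\sum s_j=0$. For powers of the distance, however, we can arrange this by sending a zero of $u$ to infinity. The transformation rule which we use is that of the Kelvin transform in potential theory [10].

**THEOREM 2.2.** *Let $\rho(x)=|x|^q$ with $q>1$. Then, for arbitrary positive weights, every optimal $p$-partition of points on the line is nested.*

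*Proof.* Let $s$ describe an optimal $2$-partition. Since $\rho(0)=0$, the function $E$ is affine in each coordinate. Hence $s$ maximizes $E$ over the whole box $\{t:|t_j|\le\omega_j\}$.

By (2), there is a real number $z$ with $u(z)=0$. Let $J=\{j:x_j\ne z\}$, and for $j\in J$ put

$$y_j=\frac1{z-x_j},\qquad\lambda_j=|z-x_j|^q.$$

Then $|x_i-x_j|^q=\lambda_i\lambda_j|y_i-y_j|^q$. For $t$ in the box write $t'_j=\lambda_jt_j$, and let $E'$ be the function $E$ formed with the points $y_j$. We obtain

$$E(t)=E'(t')-2t_z\sum_{j\in J}t'_j,$$

where $t_z$ is the coordinate of $t$ at $z$ if $z\in X$, and $t_z=0$ otherwise.

Now $\sum_{j\in J}s'_j=u(z)=0$. It follows that $s'$ maximizes $E'$ over the vectors with $|t'_j|\le\lambda_j\omega_j$ and $\sum t'_j=0$. By Lemma 2.1, the sign of $s'_j$ changes exactly once when the $y_j$ are read in increasing order.

This order lists the points of $X$ to the right of $z$, followed by those to the left of $z$, each group from left to right. So $P$ and $N$ are complementary arcs in the cyclic order of $X$. If $z\in X$, this is true whichever part contains $z$. Consequently no four points alternate. □

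Inversion does not preserve the sizes of the parts, so shape-partitions need another argument. We shall assume that

(C) $\rho$ is continuous and, on $(0,\infty)$, it is twice differentiable, $\rho'>0$, and $\kappa=\rho''$ is nonnegative, nonincreasing, and convex.

Such a $\rho$ is convex on $\mathbb R$. The weights are now all $1$, so $H_0,\dots,H_n$ is a path with steps $\pm1$. Instead of interchanging two points, we shall reflect entire excursions of this path.

For a set $B$ of indices, let $u_B(x)=\sum_{j\in B}s_j\rho(x-x_j)$, and let $\bar B$ denote its complement. A *block* is a set $B=(a,b]=\{a+1,\dots,b\}$ with $a<b$ and $H_a=H_b$. To a block we associate the step function

$$g_B(x)=\sum_{j\in B,\ x_j\le x}s_j.$$

It equals $H_k-H_a$ on $[x_k,x_{k+1})$ for $a<k<b$, and it vanishes outside $[x_{a+1},x_b]$. For absolutely continuous $f$ we have $\sum_{j\in B}s_jf(x_j)=-\int g_Bf'$. In particular,

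$$u_B'(x)=\int g_B(y)\,\kappa(|x-y|)\,dy\qquad\text{for }x\notin[x_{a+1},x_b].\tag{4}$$

Also, the terms of $E$ which join $B$ to a disjoint set $C$ of indices add up to

$$2\int g_B\,u_C'.\tag{5}$$

Changing all signs in a block preserves the shape. By (5), an optimal shape-partition therefore satisfies

$$\int g_B\,u'_{\bar B}\ge0\qquad\text{for every block }B.\tag{6}$$

**LEMMA 2.3.** *Assume* (C). *Let $B=(a,b]$ be a block, let $\eta=H_a$, and suppose that $H_j\le\eta$ for all $j\le a$. Consider $w=u'_{\bar B}$ on the interval $(x_a,x_{b+1})$, where $x_0=-\infty$ and $x_{n+1}=\infty$.*

(i) *If $H_j\ge\eta$ for all $j\ge b$, then $w$ is nondecreasing.*

(ii) *If $H_j\le\eta$ for all $j\ge b$, then $w$ is concave.*

*Proof.* Summation by parts gives

$$\begin{aligned}w'(x)={}&\sum_{j=1}^a(\eta-H_{j-1})\big[\kappa(x-x_j)-\kappa(x-x_{j-1})\big]\\&+\sum_{j=b+1}^n(H_j-\eta)\big[\kappa(x_j-x)-\kappa(x_{j+1}-x)\big],\end{aligned}$$

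where the values of $\kappa$ involving $x_0$ or $x_{n+1}$ are replaced by $0$. All brackets are nonnegative, which proves (i). Since $\kappa$ is nonincreasing and convex, the brackets of the first sum are nonincreasing in $x$, and those of the second are nondecreasing. This proves (ii). □

Call $t\in\{0,\dots,n\}$ a *pivot* if $H_j\le H_t$ for all $j\le t$ and $H_j\ge H_t$ for all $j\ge t$.

**LEMMA 2.4.** *Assume* (C). *If an optimal shape-partition $(P,N)$ has a pivot, then no point of $N$ lies between two points of $P$.*

*Proof.* Let $t$ be a pivot. Call $k$ a *valley* if $s_k=-1$ and $s_{k+1}=1$. We first show that there is no valley $k>t$.

Suppose otherwise, and choose such a valley with $\eta=H_k$ as small as possible. Let $a$ be the first index $\ge t$ with $H_a=\eta$, and let $b$ be the last index with $H_b=\eta$. Since $H_t\le\eta<H_{k-1}$, we have $a<k\le b$, and $H_j\le\eta$ for all $j\le a$. Moreover $H_j\ge\eta$ for $a\le j\le b$, since otherwise there would be a lower valley after $t$.

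Thus $B_1=(a,k]$ is a block, and $g_{B_1}$ is nonnegative and not identically zero. By (4), $v_1=u'_{B_1}$ is nonnegative and nonincreasing to the right of $x_k$. We shall prove that

$$u'\ge0\quad\text{on }I=(x_k,x_{k+1}).\tag{7}$$

This contradicts (3), because $x_k\in N$ and $x_{k+1}\in P$. After $b$ the path stays on one side of $\eta$, so there are two cases.

*Case* i. $H_j\ge\eta$ for all $j\ge k$. Let $w=u'_{\bar B_1}$. By (6), we have $w(\xi)\ge0$ for some $\xi\in(x_{a+1},x_k)$. By Lemma 2.3(i), $w\ge0$ on $I$. Hence $u'=w+v_1\ge0$ on $I$.

*Case* ii. $b<n$ and $H_j<\eta$ for all $j>b$. Then $b>k$, and $B_2=(k,b]$ is a block for which $g_{B_2}$ is nonnegative and not identically zero. By (4), $v_2=u'_{B_2}$ is nonnegative and nondecreasing to the left of $x_{k+1}$. Let $B=B_1\cup B_2$ and $w=u'_{\bar B}$. Applying (6) to $B_1$ and to $B_2$, we find $\xi_1\in(x_{a+1},x_k)$ and $\xi_2\in(x_{k+1},x_b)$ such that

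$$w(\xi_1)+v_2(\xi_1)\ge0,\qquad w(\xi_2)+v_1(\xi_2)\ge0.$$

Let $x\in I$. By Lemma 2.3(ii), $w(x)\ge\min\{w(\xi_1),w(\xi_2)\}$. If $w(x)\ge w(\xi_1)$, then

$$u'(x)=w(x)+v_1(x)+v_2(x)\ge w(\xi_1)+v_2(\xi_1)\ge0.$$

If $w(x)\ge w(\xi_2)$, then similarly $u'(x)\ge w(\xi_2)+v_1(\xi_2)\ge0$.

This proves (7), so there is no valley after $t$. Hence $s_{t+1},\dots,s_n$ is a run of $+1$'s followed by a run of $-1$'s, where either run may be empty.

The reflection $x\mapsto-x$ preserves the cost and replaces $H_j$ by $H_n-H_{n-j}$, a path with pivot $n-t$. Applying the same argument to it, we see that $s_1,\dots,s_t$ is a run of $-1$'s followed by a run of $+1$'s. The $+1$'s of $s$ are therefore consecutive. □

To produce a pivot we must choose the signs of many excursions simultaneously. The next lemma does this. Its hypothesis on $(k_{ij})$ is Robinson's condition. The lemma is a minimum cut analogue of the monotonicity of Fiedler vectors of Robinson matrices [1], and its proof uses the Lovász extension [11].

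**LEMMA 2.5.** *Let $m_1,\dots,m_r>0$ and $\beta_1\le\dots\le\beta_r$. Let $k_{ij}=k_{ji}\ge0$ satisfy $k_{il}\le\min\{k_{ij},k_{jl}\}$ for $i<j<l$. Then the maximum of*

$$G(\tau)=\sum_{i<j}m_im_jk_{ij}\tau_i\tau_j+\sum_im_i\beta_i\tau_i$$

*over $\tau\in\{-1,1\}^r$ is attained at a nondecreasing $\tau$.*

*Proof.* For $\varepsilon\ge0$ consider the convex function

$$\Psi_\varepsilon(f)=\sum_{i<j}m_im_jk_{ij}\sqrt{(f_i-f_j)^2+\varepsilon}-\sum_im_i\beta_if_i$$

on the cube $[-1,1]^r$. At the vertices $\tau_i\tau_j=1-|\tau_i-\tau_j|$, so $G+\Psi_0$ is constant there.

Let $\varepsilon>0$, and let $f$ minimize $\Psi_\varepsilon$ among the nondecreasing vectors of the cube. Put

$$\Delta_i=\frac1{m_i}\frac{\partial\Psi_\varepsilon}{\partial f_i}(f)=\sum_{j\ne i}m_jk_{ij}\frac{f_i-f_j}{\sqrt{(f_i-f_j)^2+\varepsilon}}-\beta_i.$$

Consider a maximal run $f_a=\dots=f_b$ of equal coordinates, and let $i$ range over it. The terms with $j$ in the run vanish. For $j<a$ the fraction is a positive constant and $k_{ij}$ is nonincreasing in $i$. For $j>b$ it is a negative constant and $k_{ij}$ is nondecreasing in $i$. Hence $\Delta_a\ge\dots\ge\Delta_b$.

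If $f_a>-1$, then $f_a$ can be lowered, so $\Delta_a\le0$ and therefore $\Delta_i\le0$ throughout the run. If $f_b<1$, then $f_b$ can be raised, so $\Delta_i\ge0$ throughout the run. These are the first-order conditions for a minimum over the entire cube. By convexity, $f$ is such a minimum.

Letting $\varepsilon\to0$ along a subsequence, we obtain a nondecreasing minimizer $f$ of $\Psi_0$ over the cube. Set $\tau_i^\theta=1$ if $f_i>\theta$, and $\tau_i^\theta=-1$ otherwise. Then $\Psi_0(f)=\frac12\int_{-1}^1\Psi_0(\tau^\theta)\,d\theta$. So one of the nondecreasing vectors $\tau^\theta$ also minimizes $\Psi_0$. □

**THEOREM 2.6.** *Assume* (C), *and let $\pi$ be an optimal shape-partition of unweighted points on the line. If $|\pi_i|\ge|\pi_j|$ and $i\ne j$, then no point of $\pi_j$ lies between two points of $\pi_i$. In particular, $\pi$ is nested.*

*Proof.* Let $P=\pi_i$ and $N=\pi_j$, so that $H_n=|P|-|N|\ge0$.

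If $H_n=0$, the vector $s^*$ of Lemma 2.1 has entries $\pm1$ and is itself a partition of the required shape. Hence $|H_k|=\min\{k,n-k\}$ for all $k$. Since the path has unit steps, this forces $s=\pm s^*$, and we are done.

Suppose that $H_n>0$. By Lemma 2.4 it suffices to find a pivot. Let $0=z_0<z_1<\dots<z_r$ be the indices at which $H$ vanishes. The path has constant sign between consecutive zeros and is positive after $z_r$. If $r\le1$, then $0$ or $z_1$ is a pivot. We show that $r\ge2$ is impossible.

Let $B_i=(z_{i-1},z_i]$, $\gamma_i=|g_{B_i}|$, and $C=\{z_r+1,\dots,n\}$. For $\tau\in\{-1,1\}^r$, reflect some of the excursions so that the $i$th has sign $\tau_i$. Call the resulting sign vector $s^\tau$. It has the same shape as $s$, its path has the same zeros, and $s$ is one of these vectors. By (4) and (5), $E(s^\tau)$ equals a constant plus $2G(\tau)$, with

$$m_i=\int\gamma_i,\qquad k_{ij}=\frac1{m_im_j}\iint\gamma_i(x)\gamma_j(y)\,\kappa(|x-y|)\,dx\,dy,\qquad\beta_i=\frac1{m_i}\int\gamma_i\,u_C'.$$

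The $\gamma_i$ are supported on disjoint intervals, ordered from left to right. As $\kappa$ is nonnegative and nonincreasing, the $k_{ij}$ satisfy the hypothesis of Lemma 2.5. By Lemma 2.3(i), applied to the block $(0,z_r]$, the $\beta_i$ are nondecreasing.

Hence $s^\tau$ is optimal for some nondecreasing $\tau$. All its negative excursions precede all its positive ones, so it has a pivot. By Lemma 2.4 its path first falls, then rises, and then falls to $H_n>0$, where either fall may be absent. Such a path vanishes at most once after its start. Thus $r\le1$. □

Condition (C) holds for $|x|^q$ when $1\le q\le2$. It also holds for $(1+|x|)\log(1+|x|)$, for $|x|-\log(1+|x|)$, and for positive combinations of all these functions.

## 3. Applications to clustering.

We now return to the costs (1). An optimal $p$-partition is optimal for its own shape, so Theorem 2.6 also supplies the case $q=1$ omitted from Theorem 2.2 for unweighted points. That case is the theorem of [2].

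**COROLLARY 3.1.** *Fix $p\ge2$, and let $n$ sorted numbers be given together with their pair costs $|x_i-x_j|^q$. For $q\ge1$, an optimal $p$-partition can be found with $O(n^{2p-2})$ arithmetic operations and comparisons. For $1\le q\le2$, an optimal shape-partition can be found with $O(n^2+n^{p-1})$.*

*Proof.* A nested $p$-partition consists of at most $2p-1$ runs of consecutive points, so there are $O(n^{2p-2})$ candidates. After two-dimensional prefix sums of the pair costs have been tabulated, each candidate is evaluated in $O(1)$ steps.

If the sizes are given, a nested partition is determined by the leftmost points of its parts. Indeed, in a scan from left to right, every other point must join the most recently opened part that is not yet full. This leaves $O(n^{p-1})$ candidates, whose runs can be computed in $O(1)$ steps each. □

For $q=1$ the table can be replaced by the prefix sums of $x_j$ and $jx_j$. A maximum cut with prescribed sides is then found in $O(n)$ steps after sorting, compared with $O(n^3)$ in [9].

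**COROLLARY 3.2.** *If $X$ lies on a circle and $q>1$, then the parts of every optimal $p$-partition have pairwise disjoint convex hulls.*

*Proof.* Invert about a point $z\notin X$ of the circle, and give the image of $x$ the weight $|x-z|^q$. The images lie on a line, and all pair costs are preserved. By Theorem 2.2, no four points alternate between two parts along the circle. □

We next show that the ranges of exponents cannot be enlarged. Call a $2$-partition *crossed* if each part has a point in the interior of the convex hull of the other. A crossed partition is not nested, and it remains crossed when the points are moved slightly.

It suffices to construct examples with weighted or repeated points. There are only finitely many partitions, so a small change of positions or weights creates no new optimal partition. Repeated points can therefore be moved apart, and weights can be made rational and then scaled to integers.

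For free sizes, a point of integer weight $\omega$ can then be replaced by $\omega$ copies. To see this, take an optimal $2$-partition of the copies. Assign each original point to the part of one of its copies, chosen uniformly and independently. The expected weighted cost equals the cost of the partition of the copies, which is at most the weighted optimum. So every outcome is optimal, and the partition of the copies contains an optimal partition of the weighted set.

**THEOREM 3.3.** *Let $0<q<1$. For every $k$ there is a finite set on the line in which every optimal $2$-partition changes part at least $k$ times from left to right.*

*Proof.* We construct weighted sets inductively, starting from two points. Suppose that $Y$ forces at least $k\ge1$ changes. Different partitions have costs which are different polynomials in the weights. After perturbing the weights, we may therefore assume that the optimal partition $\{P,N\}$ of $Y$ is unique. The inequalities (2) are then strict. So $u$ has a zero $z$ strictly between two neighboring points of different parts, and $u$ is smooth near $z$.

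Add the points $z-\varepsilon$, $z$, $z+\varepsilon$ with weights $\delta$, $2\delta$, $\delta$. Fix $\delta$ so small that, for all small $\varepsilon$, every optimal partition restricts to $\{P,N\}$ on $Y$.

Since $u(z)=0$, the assignment of the new points affects the cost of their pairs with $Y$ by only $O(\varepsilon)$. The pairs among the new points cost $2^q\delta^2\varepsilon^q$ if $z$ is separated from both its neighbors, and at least $2\delta^2\varepsilon^q$ otherwise. As $2^q<2$ and $\varepsilon=o(\varepsilon^q)$, the three new points alternate when $\varepsilon$ is small. This adds two changes. □

**THEOREM 3.4.** *Let $q>2$. There are a finite set on the line and a two-part shape for which every optimal shape-partition is crossed.*

*Proof.* Fix an integer $m$ with $2m>2^q+1$. Take $m$ copies each of $-1$ and $1$, one copy each of $-R$, $0$, and $R$, and the shape $\{3,2m\}$. As $R\to\infty$, the cost of a partition is $(c+o(1))R^q$, where

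$$c=\begin{cases}2^q+2&\text{if both of }\pm R\text{ are in the small part},\\2m+1&\text{if they are separated},\\2^q+4m-4&\text{if both are in the large part}.\end{cases}$$

The first value is strictly the least. For large $R$ the small part is therefore $\{-R,x,R\}$, and the cost of the large part is bounded independently of $R$. Taking $x=\pm1$ instead of $x=0$ raises the cost of the small part by

$$(R+1)^q+(R-1)^q-2R^q\sim q(q-1)R^{q-2}\to\infty.$$

Hence $x=0$, and the partition is crossed. □

**THEOREM 3.5.** *Let $d\ge2$, $q>0$, and $q\ne2$. There is a finite set in $\mathbb R^d$ for which every optimal $2$-partition is crossed.*

*Proof.* Put $r=q/2$ and let $\theta>0$ be small. With $\omega_\pm=(1\mp\theta/2)^{r-1}$, define

$$\psi(y)=\omega_+(1+\theta y)^r+\omega_-(1-\theta y)^r,\qquad0\le y\le1.$$

Then $\psi'(1/2)=0$. Since $r\ne1$, the function $\psi$ is strictly convex or strictly concave. We can thus choose $\omega$ so that $\omega-\psi(1/2)$ has the sign opposite to that of both $\omega-\psi(1/5)$ and $\omega-\psi(1)$. As $\theta\to0$, we have $\omega_\pm\to1$ and $\omega\to2$.

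Let $e_1,e_2$ be orthonormal. Place weight $\omega$ at $A=-e_2$ and weights $\omega_\pm$ at $B_\pm=\sqrt{1\pm\theta}\,e_2$. For small $\theta$, the unique optimal partition of these three points is $P=\{A\}$, $N=\{B_+,B_-\}$. For this partition,

$$u(xe_1)=(1+x^2)^r\Big[\omega-\psi\Big(\frac1{1+x^2}\Big)\Big].$$

So $u$ alternates in sign at the four points $-2e_1,\,-e_1,\,0,\,e_1$.

Enclose each of these in the interior of a $d$-simplex on which $u$ has constant sign. Add the four points and all vertices of the simplices, each with weight $\delta$. For small $\delta$, an optimal partition restricts to $\{P,N\}$ on the three heavy points. Pairs of light points contribute only $O(\delta^2)$, so a light point joins $P$ if $u<0$ there and joins $N$ if $u>0$.

Now $-e_1$ is interior to the convex hull of the simplices around $-2e_1$ and $0$. Likewise, $0$ is interior to the convex hull of those around $-e_1$ and $e_1$. The partition is therefore crossed. □

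Together these results give the table of the introduction.

**THEOREM 3.6.** *Let $q>0$ and $d\ge1$, and consider the cost $F_q$ on finite subsets of $\mathbb R^d$.*

(a) *Optimal $p$-partitions are always nested if and only if $q=2$, or $d=1$ and $q\ge1$.*

(b) *Optimal shape-partitions are always nested if and only if $q=2$, or $d=1$ and $1\le q\le2$.*

*In each excluded case there is an instance with two parts in which no optimal partition is nested.*

*Proof.* The case $q=2$ is [3, Theorem 3.4]. It also follows from (3), since $u$ is convex when $q=2$ and $|P|\ge|N|$. The other positive cases follow from Theorems 2.2 and 2.6.

Theorem 3.3 with $k=3$ and Theorem 3.5 give the counterexamples for (a). They also serve for (b), if we prescribe the shape of an optimal $2$-partition. Theorem 3.4 covers the remaining case of (b). □

## 4. Some concluding remarks.

On the line, the theorems of Boros and Hammer for $q=1$ and $q=2$ belong to a single family, which extends to all $q\ge1$ for free sizes and stops at $q=2$ for prescribed sizes. In higher dimensions the square is exceptional. We close with three questions.

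(i) For $q=2$, Boros and Hwang also allow a positive weight on each part. Theorem 2.6 does not extend to such weights when $q=1$. Take the numbers $-1,-1,1,1,23$ and thirty zeros. Prescribe a part of size $4$ with weight $12$ and a part of size $31$ with weight $1$. The small part $\{-1,-1,1,1\}$ gives a crossed partition of cost $786$. A small part containing $23$ costs at least $792$. Any other small part contains $e\in\{1,2,3,4\}$ zeros and costs at least $84$, $48$, $36$, or $0$, respectively. The large part then costs at least $690+25e$, so the total is at least $788$. Is there any $q<2$ for which shape-partitions on the line remain nested under arbitrary part weights?

(ii) For $q>2$, is the number of changes of part in an optimal two-part shape-partition on the line bounded in terms of $q$? If $q$ is an even integer, then $u$ is a polynomial of degree at most $q$, and (3) gives the bound $q$.

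(iii) For $q<1$, Theorem 3.3 rules out enumerating partitions with a bounded number of runs. Is the maximum cut problem on the line NP-hard for these exponents?
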